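# Optimal rates for inductive node-level learning from a single sparse graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Graph Neural Network (GNN) trained on one graph is often meant to be used on larger ones, so its natural measure of quality is its limit risk on large graphs. For latent position graphs with $n$ nodes and degree of order $d$, known bounds on the excess limit risk contain a transferability error of order $1/\sqrt d$. At logarithmic degree, this is only $1/\sqrt{\log n}$.

We determine how much of this error is unavoidable. For ReLU networks of any fixed depth and $d\ge\log n$, the minimax rate is $1/\sqrt{d\log n}+1/\sqrt n$. For smoother layers of finite order, we obtain the minimax rate at every sparsity level, down to bounded degree. For analytic layers the transferability error can be removed entirely: training with random complex edge weights attains the rate $1/\sqrt n$ as soon as $d\ge C\log n$, whereas no polynomial rate is possible when $d=o(\log n)$. Empirical risk minimization is suboptimal for both ReLU and tanh networks. The upper bounds require no regularity of the connectivity kernel.

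## 1. Introduction

In inductive node-level learning, the training set often consists of one graph. Keriven and Viegas (2026) recently gave this problem a statistical framework. They define the risk of a predictor as the limit of its expected loss on growing test graphs. They then bound the excess risk of Empirical Risk Minimization (ERM) by estimation, approximation and **transferability** errors. For GNNs on latent position graphs with $n$ nodes and degree $d\gtrsim\log n$, the resulting bound on the excess risk within the class is

$$
\frac1{\sqrt d}+\sqrt{\frac{\log n}{n}} .
$$

On sparse graphs the first term dominates. It arises because each node aggregates only about $d$ messages, and non-linearities turn this sampling noise into a bias that averaging over nodes does not remove.

This leaves open the basic statistical question: **what is the best rate at which a GNN can be learned from one sparse graph?** In particular, is the transferability error a limitation of the data, or of ERM? We answer this question for networks of any fixed depth, see Tab. 1.

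The answer depends on the activation function. With ReLU, a graph of degree $d$ is as informative as the known bound would suggest for degree $d\log n$, and no more. With tanh and $d=C\log n$, ERM may need $e^{\Omega(1/\epsilon)}$ nodes to reach excess risk $\epsilon$, while $O(1/\epsilon^2)$ nodes suffice after a simple reweighting of the edges.

| Layers | Degree | Worst case of ERM, for $1\ll d\ll\sqrt n$ | Minimax rate |
|---|---|---|---|
| ReLU | $d\ge\log n$ | $\gtrsim d^{-1/2}$ | $(d\log n)^{-1/2}+n^{-1/2}$ |
| ReLU | $1\le d\le\log n$ | $\gtrsim d^{-1/2}$ | between $\lambda/\log n$ and $\lambda^L/\log n$ |
| Smoothness $s\ge2$ | $d\ge\log n$ | | $(d\log n)^{-s/2}+n^{-1/2}$ |
| Smoothness $s\ge2$ | $1\le d\le\log n$ | | $(\lambda/\log n)^s$ |
| Analytic (tanh) | $d\ge C\log n$ | $\gtrsim d^{-1}$ | $n^{-1/2}$ |
| Analytic (tanh) | $d=o(\log n)$ | $\gtrsim d^{-1}$ | $n^{-o(1)}$ |

*Table 1. Excess limit risk. Here $L$ is the depth and $\lambda=1+\log(\log n/d)$. Lower bounds are for the absolute loss.*

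**Outline.** Sec. 2 describes the model. Sec. 3 states the upper bounds, first for finite smoothness and then for analytic layers, followed by the lower bounds. Sec. 4 checks the assumptions on standard GNNs. Proofs are in the Appendix.

**Related work.** GNN transferability is usually established by showing that the network on a finite graph is close to a limit network (Ruiz et al., 2020; Keriven et al., 2020; Levie et al., 2021; Keriven and Vaiter, 2023; Yan et al., 2026). These results, like those of Keriven and Viegas (2026), concern the network run on the observed graph. They do not say what other training procedures could achieve. Tahmasebi and Weber (2026) prove minimax rates for size generalization under exact transfer across sizes, which excludes the error studied here.

The closest statistical problem is learning a population of parameters (Tian et al., 2017; Vinayak et al., 2019). From $n$ coins tossed $d$ times each, the distribution of the biases can be estimated in Wasserstein distance at the optimal rate $1/\sqrt{d\log n}$, over a polynomial range of $d\gtrsim\log n$. Miao et al. (2024) treat Poisson mixtures. In our terms, this is the case of one aggregation of a constant feature. The underlying tools, polynomial approximation and moment matching, come from Lepski et al. (1999), Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2016). Our lower bounds adapt these constructions to graphs. Our main contribution is the upper bounds, where non-linearities are nested and the layers share one graph.

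Bias from nested averages also appears in neighbor sampling (Chen et al., 2018) and in stochastic optimization. It is treated there by control variates, extrapolation (He and Kasiviswanathan, 2023) or multilevel Monte Carlo (Giles, 2015; Syed and Wang, 2023). We borrow the idea of telescoping over scales from the last of these. However, those methods can request more inner samples, whereas our degree is fixed by the data. Complex random variables have been used to cancel Gaussian measurement error (Stefanski, 1989; Novick and Stefanski, 2002) and repeated edges in subgraph counts (Kane et al., 2012). Our edge weights play the same role for edge deletion.

## 2. A minimax framework for learning from a single graph

### 2.1 Background on latent position models and GNNs

**Settings.** In a Latent Position Model (LPM), nodes carry i.i.d. triples $u_i=(x_i,z_i,y_i)\sim P$, consisting of a latent variable, a feature and a label. Given these triples, the edges are independent, with

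$$
a_{ij}=a_{ji}\sim\mathrm{Ber}\big(\alpha\, w(x_i,x_j)\big),\qquad a_{ii}=0 .
$$

The kernel $w$ is any symmetric measurable function with values in $[0,1]$. The learner observes $A=(a_{ij})$ and $v_i=(z_i,y_i)$ for $i\le n$, and knows neither $P$ nor $w$. As in Keriven and Viegas (2026), the sparsity level $\alpha$ is known. We call $d=\alpha n$ the **degree**, and assume $n\ge3$ and $1\le d\le n$.

**Networks.** Given an $n\times n$ matrix $S$ and a parameter $\theta$ in a compact set $\Theta\subset\mathbb R^q$, a network of depth $L$ computes

$$
Z_i^{(0)}=\phi_0(\theta,v_i),\qquad Z_i^{(k)}=\phi_k\big(\theta,v_i,Z_i^{(k-1)},(SZ^{(k-1)})_i\big),\quad 1\le k\le L. \tag{1}
$$

States lie in $\mathbb R^p$. We call $(Z_i^{(k-1)},(SZ^{(k-1)})_i)\in\mathbb R^{2p}$ the **argument** of layer $k$ at node $i$. To shorten notation, the last layer is scalar and includes the loss, and it is the only layer that reads the label. The empirical risk is thus

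$$
\hat{\mathcal R}(\theta;S)=\frac1n\sum_iZ_i^{(L)} .
$$

The predictor $h_\theta$ uses $S=A/d$, and ERM minimizes $\hat{\mathcal R}(\theta;A/d)$.

We always assume that each $\phi_k$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $\theta$ and in its argument, uniformly in $v$.

**Limit risk.** Let $\mathbf Sf(u)=\int w(x,x')f(u')\,dP(u')$. The continuous network and its risk are

$$
f_\theta^{(0)}(u)=\phi_0(\theta,v),\qquad f_\theta^{(k)}(u)=\phi_k\big(\theta,v,f_\theta^{(k-1)}(u),\mathbf Sf_\theta^{(k-1)}(u)\big),\qquad \mathcal R(\theta)=\mathbb E f_\theta^{(L)}(u).
$$

For any equivariant predictor $h$, let $\mathcal R(h)$ be the upper limit of its expected loss along test graphs whose size and degree tend to infinity. Then $\mathcal R(h_\theta)=\mathcal R(\theta)$ (Keriven and Viegas, 2026; see App. A for our setting). We study the **excess limit risk**

$$
\mathcal E(h)=\mathcal R(h)-\min_{\theta\in\Theta}\mathcal R(\theta),
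$$

and write $\mathcal E(\theta)$ for $\mathcal E(h_\theta)$. This is the quantity that the transferability and estimation errors together control.

### 2.2 Regularity of the layers

**Assumption 2.1 (Smoothness $s$).** For an integer $s\ge1$, the derivatives of $\phi_k(\theta,v,\cdot)$ of order at most $s-1$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz.

The case $s=1$ adds nothing to the standing assumption and covers ReLU networks.

**Assumption 2.2 (Analytic layers).** There are $r>0$ and compact convex sets $\mathcal D_k\subset\mathbb R^{2p}$ with the following properties.

1. The set $\mathcal D_k$ contains all arguments of layer $k$ of the continuous networks.
2. Each $\phi_k(\theta,v,\cdot)$ extends to $\mathbb C^{2p}$, with the same boundedness and Lipschitz conditions.
3. This extension is holomorphic at distance less than $r$ from $\mathcal D_k$.

Constants $c,C$ depend only on the architecture, that is, on $L,p,\Theta,\Lambda,s,r$. They never depend on $n$, $d$, $P$ or $w$.

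## 3. Optimal rates on latent position random graphs

The rates are governed by the **resolution** of the training graph,

$$
K=\begin{cases}\sqrt{d\log n}&\text{if }d\ge\log n,\\[2pt] (\log n)/\lambda&\text{if }d\le\log n,\end{cases}
\qquad\text{where }\ \lambda=1+\log\max\Big(1,\frac{\log n}{d}\Big).
$$

Note that $1\le\lambda\le1+\log\log n$, and that $\lambda=1$ when $d\ge\log n$.

### 3.1 Finite smoothness: a multiscale estimator

**Theorem 3.1.** *Under Ass. 2.1, there is a randomized estimator $\hat\theta$ such that, for every LPM and every $1\le d\le n$,*

$$
\mathbb E\,\mathcal E(\hat\theta)\le\frac{C}{\sqrt n}+C\begin{cases}\lambda^{L-1}K^{-1}&\text{if }s=1,\\ K^{-s}&\text{if }s\ge2.\end{cases}
$$

In particular, the limit risk can be minimized consistently from a training graph of bounded average degree.

We explain the idea for $d\ge\log n$. A function of an aggregate whose frequencies are at most $T$ has an unbiased estimator with variance $e^{O(T^2/d)}$. For $T=c\sqrt{d\log n}$ this is a small power of $n$, which averaging over the nodes removes. This classical argument handles one layer. It cannot be iterated directly, because the next layer averages only $d$ of these estimates, and their variance enters its own variance in the exponent.

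We therefore estimate each layer at all the scales $T_j=2^j\sqrt d$, and pass on the coarsest estimate together with the increments between scales. The increment at scale $l$ has variance $e^{O(4^l)}$, but its aggregate over a dense graph is only $O(1/T_l)$. To reach scale $j$ at the next layer, it is enough to let this increment enter through a Taylor polynomial of degree $O(2^{j-l})$. The logarithm of the resulting variance is of order

$$
\sum_{l\le j}2^{j-l}4^l=O(4^j).
$$

This is the same order as for one layer, so **depth affects only the constants**.

### 3.2 Analytic layers: complex edge weights

For analytic layers there is a much simpler estimator. Let $\eta=3e^{\mathrm i\varphi}$, where $\varphi\in[0,2\pi)$ has density

$$
\frac1{2\pi}\Big(1+2\,\mathrm{Re}\,\frac1{3e^{\mathrm i\varphi}-\alpha}\Big). \tag{2}
$$

This density is nonnegative because $|3e^{\mathrm i\varphi}-\alpha|\ge2$. Give each observed edge an independent copy $\eta_{ij}=\eta_{ji}$ of $\eta$, and set

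$$
\tilde S_{ij}=\frac{a_{ij}\eta_{ij}}d,\qquad \hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \mathrm{Re}\,\hat{\mathcal R}(\theta;\tilde S). \tag{3}
$$

The weights are drawn once and shared by all layers. Evaluating the objective takes one forward pass in complex arithmetic. The parameters stay real, and the ordinary network is used at test time.

**Lemma 3.2.** *Let $\xi=0$ with probability $1-\alpha$, and $\xi=\eta/\alpha$ otherwise. Then $\mathbb E|\xi|^2=9/\alpha$, and $\mathbb EF(\xi)=F(1)$ for every $F$ holomorphic on the disc $|\zeta|<4/\alpha$.*

So, on average, a holomorphic function cannot distinguish an edge that is always present from one that is usually deleted and otherwise reweighted. Activations such as tanh have poles, and one must show that the network stays away from them. This holds on any graph, with no random graph model.

**Theorem 3.3 (Arbitrary graphs).** *Under Ass. 2.2, there is a constant $C_\star$ such that the following holds. Let $B$ be the adjacency matrix of a simple graph on $n$ nodes with degrees at most $D\le n$. Suppose that, for all $\theta$ and $k$, the arguments of layer $k$ of (1) with $S=B/D$ lie within $r/4$ of $\mathcal D_k$. Form $A$ by keeping each edge independently with probability $\alpha$, and define $\tilde S$ by (3) with $d=\alpha D$. If $d\ge C_\star\log n$, then with probability at least $1-1/n$,*

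$$
\sup_{\theta\in\Theta}\big|\hat{\mathcal R}(\theta;\tilde S)-\hat{\mathcal R}(\theta;B/D)\big|\le C\sqrt{\frac{\log n}{nd}} .
$$

A sparse LPM graph is a random subgraph of a dense one, which leads to the following result.

**Theorem 3.4.** *Under Ass. 2.2, if $d\ge C_\star\log n$, the estimator (3) satisfies $\mathbb E\,\mathcal E(\hat\theta)\le C/\sqrt n$.*

Thus one graph of logarithmic degree gives the same rate as $n$ independent samples in a classical parametric problem.

### 3.3 Lower bounds

The lower bounds use constant features, labels in $\{-1,1\}$, the absolute loss $|\hat y-y|$, and one fixed Lipschitz kernel on $\mathcal X=[-1,1]\cup\{2\}$:

$$
w(x,2)=w(2,x)=\frac{1+x}2\quad\text{for }x\in[-1,1],\qquad w=0\text{ otherwise}. \tag{4}
$$

**Theorem 3.5.** *Suppose that the class contains two networks whose continuous predictions are $\pm\rho(\mathbf S1-1/4)$. For every $n$, every $d$ and every learning algorithm, there is an LPM with kernel (4) on which the output $\hat h$ satisfies*

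$$
\mathbb E\,\mathcal E(\hat h)\ge\frac c{\sqrt n}+c\begin{cases}K^{-s}&\text{if }\rho(t)=\max(t,0)^s,\\ n^{-42/\lambda}&\text{if }\rho=\tanh .\end{cases}
$$

*The algorithm may be randomized, may know the kernel, and may return a predictor outside the class.*

For tanh and $d=o(\log n)$, we have $\lambda\to\infty$ and the bound is $n^{-o(1)}$. The degree condition in Thm. 3.4 therefore has the right order. Combining Thms. 3.1 and 3.5 gives the minimax rate.

**Corollary 3.6.** *Consider a class with the absolute loss that satisfies Ass. 2.1 and contains the two networks above with $\rho(t)=\max(t,0)^s$. If $s\ge2$, or if $s=1$ and $d\ge\log n$, then*

$$
\inf_{\hat h}\ \sup_{\mathrm{LPM}}\ \mathbb E\,\mathcal E(\hat h)\ \asymp\ K^{-s}+n^{-1/2}.
$$

Keriven and Viegas (2026) show that hiding the latent variables cannot decrease the Bayes risk. Thm. 3.5 adds a separation in rates. If the latent variables were observed and the kernel known, the learner could sample a dense graph and attain $n^{-1/2}$ by Lemma A.1.

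Finally, the gap with ERM is not an artifact of its analysis.

**Proposition 3.7.** *Let $d\to\infty$ with $d=o(\sqrt n)$. Consider the class of the two predictors $\pm\rho(A1/d-1/4)$, clipped to $[-1,1]$. For large $n$, there is an LPM with kernel (4) on which ERM has expected excess risk at least $c/\sqrt d$ if $\rho$ is the ReLU, and at least $c/d$ if $\rho=\tanh$.*

## 4. Application to GNNs

Assume that features and labels are bounded.

**Normalized sum aggregation.** Consider layers of the form

$$
Z^{(k)}=\rho\big(Z^{(k-1)}\theta_0^{(k)}+SZ^{(k-1)}\theta_1^{(k)}+1_n{b^{(k)}}^\top\big),
$$

followed by a linear readout. Since $\mathbf S$ does not increase the supremum norm, the continuous arguments lie in boxes $\mathcal D_k$ that do not depend on the LPM. Changing $\phi_k$ outside $\mathcal D_k$ does not change $\mathcal R$. Our global bounds therefore follow from local ones by a smooth cutoff. Under Ass. 2.2, one instead composes $\phi_k$ with the Euclidean projection onto the closed complex $r$-neighborhood of $\mathcal D_k$.

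- **ReLU and leaky ReLU**, with a Lipschitz or square loss, have $s=1$. With ReLU, and all parameters of magnitude at most one allowed, the class contains the two networks of Thm. 3.5 at every depth.
- **ELU** with unit parameter, with the square or cross-entropy loss, has $s=2$.
- **Tanh, sigmoid, softplus, SiLU and GELU**, with the square or cross-entropy loss, satisfy Ass. 2.2 for small $r$.

For labels $\pm1$ and predictions in $[-1/2,1/2]$, the absolute loss is affine. The classes used in the lower bounds can thus be chosen to satisfy the assumptions of the corresponding upper bounds.

**GCN and mean aggregation.** Suppose that $\mathbf S1\ge c_{\min}>0$, as is usual for these models. One extra layer computes $g=(\mathbf S1)^{-1/2}$, an analytic function of $\mathbf S1\in[c_{\min},1]$. If the state stores $(g,f,gf)$, then the GCN aggregate $g\,\mathbf S(gf)$ and the mean aggregate $g^2\,\mathbf Sf$ are polynomials of the argument. Thms. 3.1 and 3.4 apply, with constants that also depend on $c_{\min}$.

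**Training on sampled edges.** For sum aggregation, the condition on $B$ in Thm. 3.3 is automatic, since $B/D$ does not increase the supremum norm either. On any graph, $O(n\log n)$ sampled edges with complex weights therefore determine the full training loss to accuracy $O(n^{-1/2})$, uniformly in the parameters.

## 5. Conclusion and outlooks

We determined the minimax rate for learning a GNN of fixed depth from a single sparse latent position graph. With finite smoothness, part of the transferability error is unavoidable, and its size is set by the resolution $K$. With analytic layers it can be removed at logarithmic degree, and not below that order.

**Outlooks.** For $s=1$ and $d=o(\log n)$, our bounds differ by a factor of at most $(1+\log\log n)^{L-1}$. The lower bounds use the absolute loss, and faster rates may hold for strongly convex losses. The constants grow quickly with depth, and we have not addressed optimization. The multiscale estimator has a cost exponential in the width and is mainly of theoretical interest. Complex edge weights are cheap, and it remains to test them in experiments.

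# Appendix

App. A compares networks on dense graphs with their limits. App. B proves Thm. 3.1, App. C proves the results on complex weights, and App. D proves the lower bounds.

We write $|\cdot|$ for the Euclidean norm, and $\|G\|_n^2=\frac1n\sum_i|G_i|^2$ for a matrix with rows $G_i$. In the upper bounds we may assume that $n$ exceeds any fixed constant, since the risks are bounded.

## A. Comparison with a dense graph

We realize an LPM graph in two steps. First draw an unobserved dense graph $B$ with $b_{ij}\sim\mathrm{Ber}(w(x_i,x_j))$. Then keep each of its edges independently with probability $\alpha$ to obtain $A$.

**Lemma A.1.** *Let $S^{(1)},\dots,S^{(L)}$ be random matrices with zero diagonal and entries in $[0,2L/n]$. Suppose that for all $k$ and $i$, given $u_i$, the pairs $(u_j,S^{(k)}_{ij})_{j\ne i}$ are i.i.d. and satisfy $\mathbb E[nS^{(k)}_{ij}\mid u_i,u_j]=w(x_i,x_j)$. Run (1) with $S^{(k)}$ at layer $k$. Then*

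$$
\mathbb E\sup_\theta\Big|\frac1n\sum_iZ_i^{(L)}-\mathcal R(\theta)\Big|\le\frac C{\sqrt n}.
$$

*Moreover, with probability at least $1-1/n$, for all $\theta$, every argument is within $C\sqrt{\log n/n}$ of the corresponding continuous argument.*

*Proof.* Consider a uniformly bounded family of functions that is uniformly Lipschitz in $\theta\in\Theta$. By symmetrization and Dudley's bound, the supremum over $\theta$ of the deviation of an $n$-sample mean has expectation at most $C/\sqrt n$. By McDiarmid's inequality, it exceeds its expectation by $t$ with probability at most $e^{-cnt^2}$.

Apply this, conditionally on $u_i$, to each term of

$$
\epsilon_i=\sum_{k=1}^L\sup_\theta\Big|\sum_jS^{(k)}_{ij}f_\theta^{(k-1)}(u_j)-\mathbf Sf_\theta^{(k-1)}(u_i)\Big| .
$$

The missing diagonal term contributes $O(1/n)$. We get $\mathbb E\epsilon_i\le C/\sqrt n$, and $\max_i\epsilon_i\le C\sqrt{\log n/n}$ with probability at least $1-1/n$.

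Let $e_i^{(k)}=\sup_\theta|Z_i^{(k)}-f_\theta^{(k)}(u_i)|$, so that $e^{(0)}=0$. The error in the argument of layer $k$ at node $i$ is at most

$$
e_i^{(k-1)}+(S^{(k)}e^{(k-1)})_i+\epsilon_i, \tag{5}
$$

and $e_i^{(k)}$ is at most $\Lambda$ times (5). By induction, both are at most $C(\epsilon_i+\frac1n\sum_j\epsilon_j)$. This gives the second claim. The first follows after applying the same uniform bound to $\frac1n\sum_if_\theta^{(L)}(u_i)$. ∎

The same recursion identifies the limit risk. For fixed $\theta$ and $S=A/d$, a variance computation gives $\mathbb E\epsilon_i\le C/\sqrt d$. Also

$$
\sum_i(Se)_i\le2\sum_ie_i+2\Lambda\sum_i(\deg_i/d-2)_+,\qquad \mathbb E(\deg_i/d-2)_+\le C/\sqrt d .
$$

Hence $|\mathbb E\hat{\mathcal R}(\theta;A/d)-\mathcal R(\theta)|\le C/\sqrt d$, and $\mathcal R(h_\theta)=\mathcal R(\theta)$.

## B. Proof of Thm. 3.1

### B.1 Three reductions

**Degree.** If $d>d_*:=n^{1/s}/\log n$, delete edges independently to reduce the degree to $d_*$. At that degree $K^{-s}=n^{-1/2}$, so it suffices to treat $d\le d_*$. With $\gamma=1/(4s+4)$, we then have

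$$
d\le\frac n{\log n},\qquad \frac{n^\gamma}{\sqrt{nd}}\le K^{-s}. \tag{6}
$$

For $d\ge n^{2\gamma}$, the second inequality follows from $n^{-1/2}\le K^{-s}$. For smaller $d$, it follows from $K\le n^\gamma\log n$ and $\gamma(s+1)=1/4$.

**Self-connections.** The vector $(f^{(0)},\dots,f^{(k)})(u)$ can be recomputed from $v$ and $\mathbf S(f^{(0)},\dots,f^{(k-1)})(u)$ by composing layers. Composition preserves Ass. 2.1. After enlarging $p$ and $\Lambda$, and without changing $\mathcal R$, we may therefore assume that

$$
f^{(k)}(u)=\phi_k\big(\theta,v,\mathbf Sf^{(k-1)}(u)\big).
$$

**Independent edges.** The learner gives each pair $\{i,i'\}$ an independent uniform color in $\{1,\dots,L\}\times\{i,i'\}$. The color specifies a layer and a receiving node. Let $a^{(k)}_{ii'}$ and $b^{(k)}_{ii'}$ equal $a_{ii'}$ and $b_{ii'}$ if the color is $(k,i)$, and zero otherwise.

Put $N=n/(2L)$ and $S^{(k)}=B^{(k)}/N$. Let $Z^{(k)}$ be the states of the network that uses these matrices. Lemma A.1 applies to it, so it is enough to estimate $\frac1n\sum_iZ_i^{(L)}$. For convenience, let $S^{(L+1)}$ have all entries equal to $1/n$.

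From now on, we condition on the nodes, on $B$ and on the colors. Then $S^{(k)}$ and $Z^{(k)}$ are deterministic. The observed variables $a^{(k)}_{ii'}\sim\mathrm{Ber}(\alpha b^{(k)}_{ii'})$ are independent over all triples $(k,i,i')$.

### B.2 Trigonometric polynomials

Let $\mathcal B_T$ be the space of finite sums $\psi(t)=\sum_\omega c_\omega e^{\mathrm i\omega\cdot t}$ over frequencies $\omega\in\mathbb R^p$ with $|\omega|\le T$. Supremum norms are taken over $\mathbb R^p$. Vector-valued functions are treated one coordinate at a time.

Bernstein's inequality (Boas, 1954, Ch. 11), applied along lines, gives the first bound below. Taylor's formula then gives the second. For real $m$ and $t$,

$$
\|m\cdot\nabla\psi\|_\infty\le T|m|\,\|\psi\|_\infty,\qquad|\psi(t+\mathrm im)|\le e^{T|m|}\|\psi\|_\infty . \tag{7}
$$

For complex $m$, the first bound holds with an extra factor 2.

For $T\ge1$, each $\phi=\phi_k(\theta,v,\cdot)$ has a real approximant $\psi\in\mathcal B_T$ with

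$$
\sup_{|t|\le2L\Lambda}|\psi(t)-\phi(t)|\le CT^{-s},\qquad\|\nabla\psi\|_\infty+\|\nabla^s\psi\|_\infty\le C. \tag{8}
$$

To construct it, multiply $\phi$ by a fixed smooth cutoff equal to one on this ball, and extend it periodically. Then convolve with $T^p\kappa(T\cdot)$, where $\hat\kappa$ is real, even, smooth, supported in the unit ball and equal to one near zero. The function $\kappa$ has integral one and vanishing higher moments, so Taylor's formula gives the first bound. The second holds because convolution commutes with derivatives.

**Lemma B.1.** *Let $\psi\in\mathcal B_T$ satisfy $\|\nabla\psi\|_\infty\le C$, and let $G\in\mathbb C^{n\times p}$. Let $b\in\{0,1\}^n$, and let $a_t\sim\mathrm{Ber}(\alpha b_t)$ be independent. Define*

$$
U(\psi,G,a)=\sum_\omega c_\omega\prod_{t=1}^n\Big(1+\frac{a_t}\alpha\big(e^{\mathrm i\omega\cdot G_t/N}-1\big)\Big).
$$

*Then $\mathbb EU=\psi\big(\frac1N\sum_tb_tG_t\big)$, and*

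$$
\|U-\mathbb EU\|_{L^2}\le C\,\frac{\|G\|_n}{\sqrt d}\exp\Big(CT\|\mathrm{Im}\,G\|_n+\frac{CT^2\|G\|_n^2}{d}\Big).
$$

*Proof.* We have $U=H(a/\alpha)$, where $H$ is the multi-affine polynomial that agrees on $\{0,1\}^n$ with $\beta\mapsto\psi(\frac1N\sum_t\beta_tG_t)$. Expand it around $b$:

$$
U=\sum_{W\subset[n]}\partial_WH(b)\prod_{t\in W}(a_t/\alpha-b_t).
$$

The factors are independent and centered, with variance at most $1/\alpha$. This gives the mean, and shows that the terms are orthogonal.

For $W\ne\emptyset$, $\partial_WH(b)$ is an iterated finite difference. It is therefore an average of the mixed derivative of $\psi$ in the directions $G_t/N$, $t\in W$. The points of evaluation have imaginary part of norm at most $2L\|\mathrm{Im}\,G\|_n$. By (7),

$$
|\partial_WH(b)|\le C(2T)^{|W|-1}e^{2LT\|\mathrm{Im}\,G\|_n}\prod_{t\in W}\frac{|G_t|}N .
$$

Set $V=\sum_t|G_t|^2/(\alpha N^2)=4L^2\|G\|_n^2/d$. Summing over $W$,

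$$
\mathbb E|U-\mathbb EU|^2\le Ce^{4LT\|\mathrm{Im}\,G\|_n}\sum_{h\ge1}\frac{(4T^2)^{h-1}V^h}{h!}\le Ce^{4LT\|\mathrm{Im}\,G\|_n}\,Ve^{4T^2V}.\qquad∎
$$

### B.3 The estimator

**Scales.** Let $T_j=2^j\sqrt d$. Define

$$
\nu_k(t)=\begin{cases}t&\text{if }t\le1,\\(1+\log t)^k&\text{if }t>1,\ s=1,\\1+\log t&\text{if }t>1,\ s\ge2,\end{cases}\qquad c_{k,j}=T_j\,\nu_k(T_j/d).
$$

The number $c_{k,j}$ will control the logarithm of the variance at layer $k$ and scale $j$. It is nondecreasing in $k$. Since $\nu_k$ is nondecreasing,

$$
c_{k,0}=1,\qquad 2^l\le c_{k,l}\le2^{l-j}c_{k,j}\quad\text{for }l\le j. \tag{9}
$$

The construction uses constants $1=C_0\le C_1'\le C_1\le\dots\le C_L'\le C_L$, and an integer $M\ge s$ for each layer. They are fixed in Sec. B.4 and do not depend on the number of scales.

Let $J$ be the largest integer such that $T_J\le K$ and $C_Lc_{L,J}\le\frac\gamma2\log n$. For large $n$ we have $J\ge0$, since $\sqrt d\le K$. By (6),

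$$
d^{-1/2}e^{C_kc_{k,j}}\sqrt{\frac{\log n}n}\le T_j^{-s}\qquad\text{for }k\le L,\ j\le J. \tag{10}
$$

**Recursion.** Fix $\theta$. We build estimates $G_j^{(k)}$ of the matrix $Z^{(k)}$, for $0\le j\le J$, starting from $G_j^{(0)}=Z^{(0)}$. Given layer $k-1$, set

$$
\Delta_0=G_0^{(k-1)},\qquad\Delta_l=G_l^{(k-1)}-G_{l-1}^{(k-1)},\qquad G(\zeta)=\sum_{l=0}^j\zeta_l\Delta_l .
$$

The free variables are $(\zeta_l)_{l\in I}$, where $I$ depends on the scale:

- If $T_j\le d$, fix $\zeta_0=1$ and let $I=\{1,\dots,j\}$.
- If $T_j>d$, let $I=\{0,\dots,j\}$.

Define the truncation orders

$$
M_0=M\lceil T_j\rceil+j,\qquad M_l=M\lceil T_jT_l^{-s}\rceil+j-l\quad(1\le l\le j).
$$

For an entire function of $(\zeta_l)_{l\in I}$, let $\mathcal T$ denote the sum of its Taylor coefficients at zero over the monomials of degree less than $M_l$ in each $\zeta_l$.

For node $i$, let $\psi\in\mathcal B_{T_j}$ be the approximant (8) of $\phi_k(\theta,v_i,\cdot)$, and set

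$$
Y_i=\mathcal T\Big[\zeta\mapsto U\big(\psi,G(\zeta),a^{(k)}_{i,\cdot}\big)\Big].
$$

This is real, because $U$ is real for real $\zeta$. Finally, row $i$ of $G_j^{(k)}$ is the projection of $Y_i$ onto the centered ball of radius $\Lambda+\tau$, where

$$
\sigma=d^{-1/2}e^{C_k'c_{k,j}},\qquad\tau=\sigma\sqrt{n/\log n}.
$$

The construction uses only the observed data and the colors.

### B.4 Induction over the layers

**Proposition B.2.** *The constants can be chosen so that, for each $\theta$, with probability at least $1-Cn^{-q-1}$, for all $k\le L$ and $j\le J$,*

$$
\|G_j^{(k)}-Z^{(k)}\|_n\le d^{-1/2}e^{C_kc_{k,j}}, \tag{11}
$$

$$
\max_i\big|\big(S^{(k+1)}(G_j^{(k)}-Z^{(k)})\big)_i\big|\le C_kT_j^{-s}. \tag{12}
$$

The first bound allows individual rows to be very noisy. The second says that their dense aggregates are accurate.

*Proof.* The case $k=0$ is trivial. Condition on $A^{(1)},\dots,A^{(k-1)}$, and assume (11) and (12) at layer $k-1$. In this proof, $C$ may depend on $C_{k-1}$. Fix $j$ and $i$, and write $T=T_j$.

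**Step 1: bias.** Let $m_l=(S^{(k)}\Delta_l)_i$. By (12), $|m_0|\le C$, and $|m_l|\le CT_l^{-s}$ for $l\ge1$. Choose the constant $M$ large enough that these bounds imply $M_l\ge2eT|m_l|$ for all $l$. Then

$$
\beta_l:=\frac{(T|m_l|)^{M_l}}{M_l!}\le2^{-M_l}\le2^{-(j-l+1)},\qquad\sum_l\beta_l\le1 .
$$

On $\mathcal B_T$, consider the commuting operators

$$
E_l\varphi=\varphi(\cdot+m_l),\qquad P_l\varphi=\sum_{h<M_l}\frac{(m_l\cdot\nabla)^h\varphi}{h!}.
$$

Taylor's formula gives $\|(P_l-E_l)\varphi\|_\infty\le\|(m_l\cdot\nabla)^{M_l}\varphi\|_\infty/M_l!$. By (7), the operator norm of $P_l$ is therefore at most $1+\beta_l$. By (7), (8) and $M_l\ge s$, we also have $\|(P_l-E_l)\psi\|_\infty\le C\beta_lT^{-s}$. Replacing the factors one at a time,

$$
\Big\|\prod_{l\in I}P_l\psi-\prod_{l\in I}E_l\psi\Big\|_\infty\le\prod_l(1+\beta_l)\sum_lC\beta_lT^{-s}\le CT^{-s}.
$$

By Lemma B.1, $\mathbb EY_i=\mathcal T[\psi(\sum_l\zeta_lm_l)]$. This equals $\prod_{l\in I}P_l\psi$ evaluated at $m_0$ if $0\notin I$, and at $0$ otherwise. At that point, $\prod_{l\in I}E_l\psi$ takes the value $\psi\big((S^{(k)}G_j^{(k-1)})_i\big)$.

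By (12) and the gradient bound in (8), this value is within $CT^{-s}$ of $\psi\big((S^{(k)}Z^{(k-1)})_i\big)$. The last argument has norm at most $2L\Lambda$, so (8) gives

$$
|\mathbb EY_i-Z_i^{(k)}|\le CT^{-s}. \tag{13}
$$

**Step 2: variance.** Put

$$
\bar r=\min\big(1,\sqrt{d/T}\big),\qquad r_l=\bar r\,2^{-l-1}e^{-C_{k-1}c_{k-1,l}} .
$$

By (11), $\|\Delta_0\|_n\le C$, and $\|\Delta_l\|_n\le2d^{-1/2}e^{C_{k-1}c_{k-1,l}}$ for $l\ge1$. On the polydisc $\{|\zeta_l|\le r_l,\ l\in I\}$, we obtain the following bounds.

- If $T\le d$, then $\|G(\zeta)\|_n\le C$ and $\|\mathrm{Im}\,G(\zeta)\|_n\le d^{-1/2}$. In this case $c_{k,j}=T^2/d\ge T/\sqrt d$.
- If $T>d$, then $\|G(\zeta)\|_n\le C\sqrt{d/T}$. In this case $c_{k,j}\ge T$.

In both cases, Lemma B.1 gives $\|U-\mathbb EU\|_{L^2}\le d^{-1/2}e^{Cc_{k,j}}$ on the polydisc. Apply Cauchy's estimate to each Taylor coefficient of $U-\mathbb EU$. Since $r_l\le1/2$, we have $\sum_{h<M_l}r_l^{-h}\le r_l^{-M_l}$. Therefore

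$$
\|Y_i-\mathbb EY_i\|_{L^2}\le d^{-1/2}\exp\Big(Cc_{k,j}+\sum_{l\in I}M_l\log\frac1{r_l}\Big). \tag{14}
$$

We show that the sum in (14) is at most $Cc_{k,j}$. By (9), $\log(1/r_l)\le\log(1/\bar r)+Cc_{k-1,l}$.

The terms $\log(1/\bar r)$ contribute at most $Cc_{k,j}$, because $\sum_lM_l\le CT$ and $T\log(1/\bar r)\le c_{k,j}$. The term $M_0c_{k-1,0}\le CT$ is present only when $T>d$, and then $T\le c_{k,j}$. The remaining terms satisfy

$$
\sum_{l=1}^jM_lc_{k-1,l}\le\sum_{l=1}^j(M+j-l)\,c_{k-1,l}+MT\sum_{l=1}^jT_l^{1-s}\,\nu_{k-1}(T_l/d).
$$

The first sum on the right is at most $Cc_{k,j}$ by (9). The second sum is at most $C\nu_k(T/d)$:

- If $s\ge2$, this follows from $\sum_{l\ge1}T_l^{1-s}\le1$ and monotonicity.
- If $s=1$, the terms with $T_l\le d$ form a geometric series with sum at most $2\min(1,T/d)$. Other terms occur only if $T>d$. There are at most $1+\log_2(T/d)$ of them, each at most $\nu_{k-1}(T/d)$.

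Together with (13) and $T^{-s}\le d^{-1/2}$, this shows that $C_k'$ can be chosen so that

$$
\|Y_i-Z_i^{(k)}\|_{L^2}\le\sigma. \tag{15}
$$

**Step 3: concentration.** Let $X_i$ be row $i$ of $G_j^{(k)}-Z^{(k)}$. These rows are independent, since they use different rows of $A^{(k)}$. By (6), $\tau\ge1$. Since $|Z_i^{(k)}|\le\Lambda$, the projection and (15) give

$$
|X_i|\le C\tau,\qquad\mathbb E|X_i|^2\le\sigma^2 .
$$

The projection moves $Y_i$ by at most $(|Y_i-Z_i^{(k)}|-\tau)_+$, whose expectation is at most $\sigma^2/\tau$. With (13), we get

$$
|\mathbb EX_i|\le CT^{-s}+\sigma\sqrt{\log n/n}.
$$

The entries of $S^{(k+1)}$ lie in $[0,2L/n]$. By Bernstein's inequality for independent sums, each of the following $n+1$ bounds fails with probability at most $n^{-q-3}$:

$$
\|X\|_n^2\le2\sigma^2+C\tau^2\frac{\log n}n\le C\sigma^2,
$$

$$
\big|\big(S^{(k+1)}(X-\mathbb EX)\big)_i\big|\le C\Big(\sigma\sqrt{\frac{\log n}n}+\tau\frac{\log n}n\Big)\le C\sigma\sqrt{\frac{\log n}n}\qquad(i\le n).
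$$

By (10), $\sigma\sqrt{\log n/n}\le T^{-s}$. Since $c_{k,j}\ge1$, we obtain (11) and (12) with a constant $C_k\ge C_k'$ that depends only on $C_{k-1}$ and the architecture. A union bound over $i$, $j$ and $k$ completes the proof. ∎

### B.5 End of the proof

Let $K'=K$ if $s\ge2$, and $K'=K/\lambda^{L-1}$ if $s=1$. Take $T=cK'$ with $c\le1$. If $d\ge\log n$, then $T\le d$ and $T\nu_L(T/d)=c^2\log n$. If $d\le\log n$, then $T\le\log n$, so

$$
T\nu_L(T/d)\le cK'\,\nu_L\big((\log n)/d\big)=c\log n .
$$

For small $c$, this value of $T$ satisfies both constraints that define $J$. Hence $T_J\ge cK'/2$.

Let $\hat\theta$ minimize the average of the entries of $G_J^{(L)}$ over an $n^{-1/2}$-net of $\Theta$ with at most $Cn^{q/2}$ points. Apply (12) with $k=L$. With probability at least $1-C/n$, this objective is within $CT_J^{-s}$ of $\frac1n\sum_iZ_i^{(L)}$ at every point of the net. The risk $\mathcal R$ is bounded and Lipschitz in $\theta$, so Lemma A.1 gives

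$$
\mathbb E\,\mathcal E(\hat\theta)\le C\big(T_J^{-s}+n^{-1/2}\big)\le C\big((K')^{-s}+n^{-1/2}\big).\qquad∎
$$

## C. Complex edge weights: proofs

### C.1 Proof of Lemma 3.2

Expanding (2) as a geometric series gives

$$
\frac1{2\pi}\Big(1+2\sum_{h\ge1}\alpha^{h-1}3^{-h}\cos h\varphi\Big).
$$

So (2) integrates to one, and $\mathbb E\eta^h=\alpha^{h-1}$ for $h\ge1$. It follows that $\mathbb E\xi^h=1$ for all $h\ge0$. The power series of $F$ converges uniformly on $|\zeta|\le3/\alpha$, so $\mathbb EF(\xi)=F(1)$. Finally, $\mathbb E|\xi|^2=\alpha(3/\alpha)^2$. ∎

### C.2 Proof of Thm. 3.3

We replace the edges by their random weights one at a time. By Lemma 3.2, all arguments evolve as martingales as long as they remain in the region of holomorphy. Concentration then shows that they do remain there.

We use the inequality of Freedman (1975). If a real martingale has increments bounded by $b$ and predictable quadratic variation at most $V$, then

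$$
\mathbb P\Big(\max_t|X_t-X_0|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(V+bx)}\Big). \tag{16}
$$

We apply it to real and imaginary parts, coordinate by coordinate.

**Interpolation.** Fix $\theta$. Enumerate the edges of $B$ by $t=1,\dots,m$, where $m\le nD/2$. Let $E_t$ be the adjacency matrix of edge $t$, and let $\chi_t=E_t1$ be the indicator of its endpoints. With independent copies $\xi_t$ of $\xi$, define

$$
S_t=\frac1D\Big(B+\sum_{l\le t}(\xi_l-1)E_l\Big),\qquad Q_t=\frac1D\Big(B+\sum_{l\le t}|\xi_l|E_l\Big).
$$

Then $S_0=B/D$, and $S_m$ has the law of $\tilde S$. The matrices $Q_t$ are symmetric and entrywise nondecreasing in $t$, and $|S_t|\le Q_t$ entrywise.

Call time $t$ *good* if both of the following hold:

- All row sums of $Q_t$ are at most 7.
- Every argument under $S_t$ is within $r/4$ of its value under $S_0$.

Time 0 is good. Let $\tau$ be the first time that is not good, or $m$ if all times are good.

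**Effect of one edge.** Let $t\le\tau$, so that time $t-1$ is good. Replace $S_{t-1}$ by $S_{t-1}+(\zeta-1)E_t/D$. Let $\delta^{(k)}\in\mathbb R_+^n$ list the norms of the resulting changes in the arguments of layer $k$, with $\delta^{(0)}=0$. The layers are bounded and Lipschitz on all of $\mathbb C^{2p}$, so entrywise

$$
\delta^{(k)}\le\Lambda(\mathrm{Id}+Q_{t-1})\,\delta^{(k-1)}+\frac{\Lambda|\zeta-1|}D\,\chi_t .
$$

Every argument and state at node $i$ therefore changes by at most $C|\zeta-1|\kappa_{t,i}$, where

$$
\kappa_t=\frac1D(\mathrm{Id}+Q_{t-1})^L\chi_t .
$$

These vectors satisfy

$$
\kappa_{t,i}\le\frac{8^L}D,\qquad\sum_i\kappa_{t,i}\le\frac{2\cdot8^L}D,\qquad\sum_{t\le\tau}\kappa_{t,i}\le8^L. \tag{17}
$$

The first two bounds use the row sums and the symmetry of $Q_{t-1}$. For the third, bound $Q_{t-1}$ by $Q_{\tau-1}$, and note that $\sum_t\chi_t$ is the degree vector of $B$.

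**Martingale property.** For $|\zeta|<4/\alpha$, each argument changes by at most $C/(\alpha D)=C/d$. This is at most $r/4$ when $C_\star$ is large. All arguments then remain within $3r/4$ of the sets $\mathcal D_k$. By induction over the layers, all arguments and states are holomorphic in $\zeta$ on this disc. By Lemma 3.2, their values under $S_{t\wedge\tau}$ are martingales in $t$.

**All times are good.** Consider the martingale of one argument at node $i$. Its increments are at most $C/d$. Since $\mathbb E|\xi-1|^2\le9/\alpha$, (17) bounds its predictable quadratic variation by

$$
\frac C\alpha\sum_{t\le\tau}\kappa_{t,i}^2\le\frac C{\alpha D}=\frac Cd .
$$

By (16), it moves by more than $r/4$ with probability at most $Ce^{-cd}$.

A row sum of $Q_m$ can exceed 7 only if the corresponding node keeps more than $2d$ edges. By Chernoff's bound, this has probability at most $e^{-d/3}$. So all times are good, except with probability $Cne^{-cd}$.

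**The risk.** By (17), the martingale $\hat{\mathcal R}(\theta;S_{t\wedge\tau})$ has increments at most $C|\xi_t-1|/(nD)\le C/(nd)$. Its predictable quadratic variation is at most

$$
m\cdot\frac{C}{\alpha(nD)^2}\le\frac C{nd}.
$$

By (16), for $C_\star$ large enough,

$$
|\hat{\mathcal R}(\theta;S_m)-\hat{\mathcal R}(\theta;S_0)|\le C\sqrt{\frac{\log n}{nd}}
$$

with probability at least $1-n^{-q-2}$.

Take a union bound over a $1/n$-net of $\Theta$ with at most $Cn^q$ points. When the row sums of $Q_m$ are at most 7, both empirical risks are $C$-Lipschitz in $\theta$. Since $1/n\le\sqrt{\log n/(nd)}$, the bound extends to all of $\Theta$. ∎

### C.3 Proof of Thm. 3.4

Let $B$ be the dense graph of App. A, and take $D=n$. Apply Lemma A.1 with $S^{(k)}=B/n$. For large $n$, the hypothesis of Thm. 3.3 holds with probability at least $1-1/n$. Applying that theorem conditionally on the nodes and on $B$, we get

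$$
\mathbb E\sup_\theta\big|\hat{\mathcal R}(\theta;\tilde S)-\mathcal R(\theta)\big|\le C\Big(\sqrt{\frac{\log n}{nd}}+\frac1{\sqrt n}+\frac1n\Big)\le\frac C{\sqrt n}.
$$

The excess risk of (3) is at most twice this supremum. ∎

## D. Lower bounds: proofs

### D.1 Proof of Thm. 3.5

**Two models.** Let $\mu_+$ and $\mu_-$ be probability measures on $[-1,1]$. For $\varepsilon\in\{+,-\}$, define the model $P_\varepsilon$ as follows. The label $y$ is uniform on $\{-1,1\}$. Independently, with probability $1/2$, the node is an *anchor* and $x=2$. Otherwise it is a *probe* and $x\sim\mu_{\varepsilon y}$. The two models differ only by a flip of all labels.

For a probe, $\mathbf S1-1/4=x/4$. For an anchor, this quantity lies in $[-1/4,1/4]$ and the label is uniform. On $[-1,1]$ the loss equals $1-y\hat y$. In either model, one of the two networks in the statement therefore has risk $1-g$, where

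$$
g=\frac14\int\rho(x/4)\,d(\mu_+-\mu_-)(x).
$$

For any predictor $h$, let $\bar h$ be its clipping to $[-1,1]$. Let $\Gamma(h)$ be the upper limit of $\mathbb E_+[y_1\bar h(A,Z)_1]$ along the test graphs. Under $P_\varepsilon$, we have $\mathcal R(h)\ge1-\varepsilon\Gamma(h)$. Since $y_1$ is independent of the graph given $x_1$,

$$
|\Gamma(h)|\le\mathbb E\big|\mathbb E[y\mid x]\big|=\tfrac14\|\mu_+-\mu_-\|_1 .
$$

Let $\mathrm{TV}$ be the total variation distance between the two laws of the training data. Averaging over the two models gives, for every algorithm,

$$
\max_\varepsilon\ \mathbb E_\varepsilon\,\mathcal E(\hat h)\ \ge\ g-\tfrac12\big(\mathbb E_+\Gamma(\hat h)-\mathbb E_-\Gamma(\hat h)\big)\ \ge\ g-\tfrac14\|\mu_+-\mu_-\|_1\,\mathrm{TV}. \tag{18}
$$

**The parametric term.** Take $\mu_\pm=\frac{1\pm t}2\delta_1+\frac{1\mp t}2\delta_0$. Then $g=t\rho(1/4)/4$ and $\|\mu_+-\mu_-\|_1=2t$. Pinsker's inequality, applied to the latent variables and labels, gives $\mathrm{TV}\le Ct\sqrt n$. With $t$ a small multiple of $n^{-1/2}$, the right side of (18) is at least $c/\sqrt n$.

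**Moment matching.** Set

$$
b=\min\big(1,\sqrt{(\log n)/d}\big),\qquad m=\lceil16(\log n)/\lambda\rceil ,
$$

so that $m/b\le17K$. Let $E_m$ be the error of best uniform approximation of $\rho(x/4)$ on $[-b,b]$ by polynomials of degree at most $m$.

By the Hahn–Banach theorem, some signed measure on $[-b,b]$ of total mass norm 2 annihilates these polynomials and integrates $\rho(x/4)$ to $2E_m$. It annihilates constants, so its positive and negative parts are probability measures. We take them as $\mu_+$ and $\mu_-$. Their first $m$ moments agree, and $g=E_m/2$.

To bound $\mathrm{TV}$, reveal the labels and the set of anchors, whose joint law is the same in both models. Let $N\le n$ be the number of anchors. The adjacency rows of the probes are then independent. A probe at $x$ has a row with law $\mathrm{Ber}(\alpha(1+x)/2)^{\otimes N}$. Its density with respect to $\mathrm{Ber}(\alpha/2)^{\otimes N}$ is

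$$
\prod_{t\le N}(1+x\chi_t),\qquad\chi_t=\frac{a_t-\alpha/2}{1-\alpha/2}.
$$

Under the reference law, the $\chi_t$ are independent and centered, with variance at most $\alpha$. By Cauchy–Schwarz and orthogonality, the total variation distance between the two mixtures for one row satisfies

$$
\mathrm{TV}_{\rm row}^2\le\frac14\sum_{h}\binom Nh\alpha^h\Big(\int x^h\,d(\mu_+-\mu_-)\Big)^2\le\sum_{h>m}\frac{(db^2)^h}{h!}\le\sum_{h>m}\Big(\frac{e\,db^2}m\Big)^h .
$$

Now $db^2=e^{1-\lambda}\log n$ and $\lambda\le e^{\lambda/2}$, so

$$
\frac{e\,db^2}m\le\frac{e^2}{16}\,\lambda e^{-\lambda}\le\frac12e^{-\lambda/2}.
$$

Hence $\mathrm{TV}_{\rm row}^2\le e^{-m\lambda/2}\le n^{-8}$ and $\mathrm{TV}\le n^{-3}$. The right side of (18) is at least $E_m/2-n^{-3}$. Taking the better of the two constructions gives the lower bound $c(E_m+n^{-1/2})$. It remains to bound $E_m$ from below.

**Powers of the ReLU.** Bernstein (1914) proved that polynomials of degree $m$ approximate $|t|$ on $[-1,1]$ with uniform error at least $c/m$. So they approximate $t_+$ on $[-1/2,1/2]$ with error at least $c_0/m$, for some $c_0\in(0,1]$.

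Suppose that a polynomial of degree $m$ approximates $t_+^s$ on $[-1,1]$ with error $E$. Take the forward difference of order $s-1$ with step $\delta=c_0/(2sm)$, and divide by $s!\,\delta^{s-1}$. This operation turns $t_+^s$ into a function within $s\delta$ of $t_+$. Therefore

$$
c_0/m\le s\delta+2^s\delta^{1-s}E,
$$

which gives $E\ge cm^{-s}$. By scaling, $E_m\ge c(b/m)^s\ge cK^{-s}$.

**Tanh.** If $d\ge\log n$, the claim follows from the parametric term. Otherwise $b=1$. With $a_j=2\pi(2j+1)$, the partial fraction expansion of tanh reads

$$
\tanh(x/4)=\sum_{j\ge0}\frac{8x}{x^2+a_j^2}.
$$

The Chebyshev coefficient of order $2l+1$ of $2x/(x^2+a^2)$ on $[-1,1]$ is

$$
\frac{4(-1)^l}{\sqrt{1+a^2}}\Big(a+\sqrt{1+a^2}\Big)^{-(2l+1)} .
$$

For fixed $l$, all terms of the expansion thus contribute with the same sign. Since $2\pi+\sqrt{1+4\pi^2}<13$, the Chebyshev coefficient of $\tanh(x/4)$ of odd order $h$ has modulus at least $c\,13^{-h}$. A coefficient of order $h>m$ has modulus at most $2E_m$. Taking the odd $h\in\{m+1,m+2\}$ gives $E_m\ge c\,13^{-m}\ge c\,n^{-42/\lambda}$, because $16\log13<42$. ∎

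### D.2 Proof of Prop. 3.7

Use the model $P_+$ with $\mu_-=\delta_0$ and $\mu_+=(1-t)\delta_{-1}+t\delta_1$. Let $\bar\rho$ be the clipped activation. The two predictors have limit risks $1\mp g$ and empirical risks $1\mp X$, where

$$
X=\frac1n\sum_iy_i\,\bar\rho(\deg_i/d-1/4).
$$

If $g>0$ and $X<0$, ERM has excess risk $2g$.

Generate the edges from independent uniform variables. Resampling $u_i$ changes $X$ by at most $(2+(\deg_i+\deg_i')/d)/n$, where $\deg_i'$ is the new degree. Resampling one edge variable changes $X$ with probability at most $2\alpha$, and by at most $2/(nd)$. The Efron–Stein inequality gives $\mathrm{Var}\,X\le C/n$.

Next, $\mathbb EX=\frac14\int\tilde\rho\,d(\mu_+-\mu_-)$, where

$$
\tilde\rho(x)=\mathbb E\,\bar\rho(N_x/d-1/4),\qquad N_x\sim\mathrm{Bin}\big(n-1,\alpha(1+x)/4\big).
$$

The variable $N_x/d-1/4$ has mean $x/4+O(1/n)$, variance $(1+o(1))(1+x)/(4d)$, and third absolute central moment $O(d^{-3/2})$.

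**ReLU.** We have $\tilde\rho(-1)=0$ and $\tilde\rho(1)\le1$. The central limit theorem gives $\tilde\rho(0)\ge c_1/\sqrt d$. With $t=c_1/(2\sqrt d)$, we obtain $g=t/16$ and $\mathbb EX\le-c_1/(8\sqrt d)$.

**Tanh.** We have $\tilde\rho(-1)=-\tanh(1/4)$. Since $\tanh''(0)=0$ and $\tanh''(1/4)<0$, Taylor's formula gives $\tilde\rho(0)=o(1/d)$ and $\tilde\rho(1)\le\tanh(1/4)-c_1/d$. With $t=1/2+c_1/(4d)$, we obtain $g\ge c/d$ and $\mathbb EX\le-c/d$.

In both cases, $d=o(\sqrt n)$ and Chebyshev's inequality imply $\mathbb P(X<0)\to1$. ∎
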